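# What the BDS Test Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDS test and its revised version (RBDS) reject the i.i.d. hypothesis when the correlation integrals violate the identities $C_m(\epsilon)=C_1(\epsilon)^m$. We study whether these identities, taken over all dimensions $m$ and all radii $\epsilon$, imply independence. The answer depends on the marginal law. If it is normal, the identity for $m=2$ forces independence of the pair, with no assumption on the joint law, and the identities for all $m$ force the i.i.d. property under a tail condition. For every other regular marginal that is skewed or has kurtosis at least 3, we construct a dependent stationary sequence satisfying all the identities exactly. This includes the marginal produced by the usual logarithmic transformation of normal residuals. Finally, the largest mutual information between an observation and its past that is compatible with arbitrarily small violations of the identities is exactly the gap between the Shannon and Rényi entropies of the marginal.

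*MR Subject Classification:* Primary 62G10; Secondary 62M10, 60E10.

*Keywords:* independence, correlation integral, BDS test, consistency, uncertainty principle.

## §1 Introduction

Tests of serial independence are the standard way to decide whether a fitted time series model has left anything unexplained. A very widely used one is the BDS test of Brock et al. (1996). It needs no moments, is quick to compute, and can be applied to the residuals of many models without correction (De Lima (1996)).

Much of the later work concerns its null distribution and its tuning. Kočenda (2001) combined several radii, and Genest et al. (2007) introduced rank versions. Luo et al. (2024) addressed its over-rejection with the RBDS test, and recommended applying that test to the logarithms of squared residuals of ARCH-type models. All these procedures examine the identities
$$C_m(\epsilon)=C_1(\epsilon)^m .\tag{1.1}$$

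A different question is what one may conclude when the test does not reject. Independence implies (1.1), but the converse is known to fail in general. The usual reference is the working paper of Dechert (1988), which we know only through its description in later work such as Brock et al. (1991). It treats jointly Gaussian processes, and gives examples in which the factorization holds without independence. Consistent tests have since been built on other functionals (Skaug and Tjøstheim (1993), Delgado (1996), Pinkse (1998)). To our knowledge, it has not been determined for which marginals the converse holds, or how much dependence (1.1) can conceal.

In this paper we prove three results.

1. For a normal marginal, the identities determine independence (Theorem 3.1). Joint normality is not assumed.
2. For every other regular marginal that is skewed or has kurtosis at least 3, they do not (Theorem 3.2 and Corollary 3.1). If both tails are heavy, even an autocorrelated sequence can satisfy them (Theorem 3.3).
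3. For every marginal density, the information that can be concealed by arbitrarily small violations of (1.1) equals an explicit entropy gap (Theorem 4.1).

The first proof continues (1.1) to imaginary radii and then uses the Phragmén–Lindelöf argument of Hardy (1933). The second combines zero flipping from phase retrieval (Walther (1963)) with a positivity induction of the kind used for polymer models (Dobrushin (1996)).

Section 2 gives the notation and reviews the test. Sections 3 and 4 state the exact and the quantitative results. Section 5 gives examples, and Section 6 concludes with the cases left open. The main proofs are in the appendices.

## §2 The BDS Test

### 2.1 Notation

Throughout, $\{u_t\}_{t\in\mathbb Z}$ is strictly stationary with marginal law $F$ and density $f$, and $Y_t^m=(u_t,\dots,u_{t+m-1})$. The density of $Y_1^m$, when it exists, is $f_m$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$. The letter $Z$ denotes a standard normal variable, and $K$ a constant that may change from line to line.

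Let $\{u'_t\}$ be an independent copy of the sequence and put $d_t=u_t-u'_t$. For a finite set $S\subset\mathbb Z$ of delays, define
$$C_S(\epsilon)=P(|d_t|<\epsilon\text{ for all }t\in S),\qquad C_m=C_{\{1,\dots,m\}} .$$

The sequence is **invisible** if (1.1) holds for all $m\ge2$ and all $\epsilon>0$. It has **bounded dependence** if for each $m$ there is a constant $K_m$ with $f_m\le K_mf^{\otimes m}$.

A density $f$ is **regular** if the following two conditions hold.

- It is positive and continuous on an open interval, zero outside it, and monotone near each end.
- Near each infinite end, $\log f$ is $C^1$, and either $|(\log f)'|$ is bounded (a *heavy* end) or $|(\log f)'(x)|\ge|x|^\delta$ for some $\delta>0$.

The normal, Student, Laplace, generalized error, skew-normal, gamma, lognormal and beta densities are regular. So are finite normal mixtures and the density of $\log Z^2$.

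### 2.2 The BDS test

With $T_m=T-m+1$, the sample correlation integral and the BDS statistic are
$$C_{m,T}(\epsilon)=\binom{T_m}{2}^{-1}\sum_{1\le t<s\le T_m}1\{\|Y_t^m-Y_s^m\|<\epsilon\},\qquad
W_{m,T}(\epsilon)=\sqrt T\,\frac{C_{m,T}(\epsilon)-C_{1,T}(\epsilon)^m}{\sigma_{m,T}(\epsilon)} .$$
Here $\sigma_{m,T}$ is the usual estimate of the null standard deviation. For an ergodic sequence it has a finite limit depending only on $F$, $m$ and $\epsilon$. As usual, we consider only radii at which this limit is positive.

**Lemma 2.1.** *If $\liminf_{\epsilon\to0}\epsilon^{-m}C_m(\epsilon)<\infty$, then $f_m$ exists and lies in $L^2$. If $f_m\in L^2$, then $(2\epsilon)^{-m}C_m(\epsilon)$ is at most $\|f_m\|_2^2$ and tends to this value as $\epsilon\to0$.*

*Proof.* The histogram density of $Y_1^m$ on half-open cubes of side $\epsilon$ has squared $L^2$ norm at most $\epsilon^{-m}C_m(\epsilon)$. A weak $L^2$ limit of these histograms is a density of $Y_1^m$. If $f_m\in L^2$, then $(d_1,\dots,d_m)$ has the continuous density $x\mapsto\int f_m(x+y)f_m(y)\,dy$, which attains its maximum $\|f_m\|_2^2$ at $0$. ∎

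**Lemma 2.2.** *If the sequence is ergodic, then $C_{m,T}\to C_m$ uniformly in $\epsilon$ almost surely. Hence $|W_{m,T}(\epsilon)|\to\infty$ wherever (1.1) fails. If the sequence is finitely dependent and (1.1) holds at $(m,\epsilon)$, then $W_{m,T}(\epsilon)$ has a centred, possibly degenerate, normal limit, so the power does not tend to one.*

*Proof.* By the ergodic theorem, the empirical law of the $Y_t^m$ converges weakly almost surely, and so does its product with itself. Since $C_m$ is a continuous distribution function, the first claim follows.

Under finite dependence, put $g(y)=P(\|Y_1^m-y\|<\epsilon)$. Hoeffding's decomposition gives (cf. Sen (1963))
$$C_{m,T}-C_m=\frac2{T_m}\sum_t\{g(Y_t^m)-C_m\}+O_P(T^{-1}),$$
because only $O(T^2)$ quadruples of indices contribute to the second moment of the degenerate part. The central limit theorem for finitely dependent sequences and the delta method finish the proof. ∎

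The RBDS corrections to the centring and the variance are of lower order, so they do not affect these conclusions.

## §3 The Identification Theory of the Correlation Integral

We begin with the positive result.

**Theorem 3.1.** *Let $F$ be normal.*

*(a) Let $S$ be finite. If $C_{S'}\equiv C_1^{|S'|}$ for every $S'\subset S$, then $u_t$, $t\in S$, are independent. In particular, $C_2\equiv C_1^2$ if and only if $u_1$ and $u_2$ are independent.*

*(b) Suppose that for each $m$ there is an $N$ such that*
$$P\Big(\min_{1\le t\le m}|d_t|>r\Big)\le r^N\,P(|d_1|>r)^m\quad\text{for all large }r.\tag{3.1}$$
*If the sequence is invisible, then it is i.i.d.*

The proof is in Appendix A.

**Remark 3.1.** Part (a) assumes nothing about the joint law, not even a density. Thus every ergodic Markov chain with a normal marginal that is not i.i.d. is detected with $m=2$ at some radius. Condition (3.1) holds under bounded dependence.

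For the negative result, call a real function $\tilde f\ne f$ a **partner** of $f$ if
$$|\tilde f|\le Kf,\qquad\int\tilde f=1,\qquad|\hat{\tilde f}|=|\hat f| .$$
A partner may take negative values.

**Theorem 3.2.** *(a) If $f$ has a partner, there is a stationary $6$-dependent sequence with marginal density $f$ and bounded dependence that is invisible and not i.i.d.*

*(b) A regular density has a partner unless its characteristic function has the form*
$$\hat f(\xi)=e^{i\mu\xi-c\xi^2}\prod_k\Big(1-\frac{\xi^2}{a_k^2}\Big),\qquad\mu\in\mathbb R,\quad c\ge0,\quad a_k>0,\quad\sum_ka_k^{-2}<\infty .\tag{3.2}$$

The proof is in Appendix B. Up to translation, the laws (3.2) form the Lee–Yang class studied by Newman (1975). The two theorems together give a dichotomy.

**Corollary 3.1.** *Let $f$ be regular, and suppose that it is asymmetric, or has kurtosis at least 3, or has an infinite fourth moment. The following are equivalent.*

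1. *Every invisible sequence with marginal density $f$ and bounded dependence is i.i.d.*
2. *$f$ is normal.*

*Proof.* Theorem 3.1(b) gives $2\Rightarrow1$. If 1 holds, Theorem 3.2 gives (3.2). Then $f$ is symmetric about $\mu$ and has fourth cumulant $-12\sum_ka_k^{-4}$. The hypothesis therefore forces the product to be empty. ∎

When both tails are heavy, the concealed dependence can be ordinary autocorrelation.

**Theorem 3.3.** *Suppose $F(x+1)-F(x-1)\le Af(x)$ for all $x$, and let $0<|\theta|\le A^{-2}\log(7/6)$. There is a stationary $1$-dependent sequence with marginal density $f$ such that $u_1$ and $u_2$ are dependent while $\{|d_t|\}$ is i.i.d. If the variance is finite, then $\mathbf{Cov}(u_1,u_2)=\theta$.*

The proof is in Appendix B.

**Remark 3.2.** The hypothesis holds for every regular density with two heavy ends, such as the Student and Laplace densities. Since $\{|d_t|\}$ is i.i.d., the dependence stays undetected under arbitrary delays, under different radii in different coordinates, and under any $\ell^p$ norm.

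## §4 The Dependence Hidden from the BDS Test

Exact identities cannot be verified from data, so we next ask what near-equality in (1.1) implies. Define
$$\mathcal D(u)=\sup_{m\ge2,\ \epsilon>0}\frac1m\left|\log\frac{C_m(\epsilon)}{C_1(\epsilon)^m}\right|,\qquad\mathcal I(u)=I(u_1;u_0,u_{-1},\dots),$$
where $I$ denotes mutual information. The sequence is invisible exactly when $\mathcal D=0$, and i.i.d. exactly when $\mathcal I=0$. Put
$$\Delta(f)=\int f\log\frac{\|f\|_2^2}{f}\quad\text{if }f\in L^2,\qquad\Delta(f)=\infty\quad\text{otherwise.}$$

For $f\in L^2$, this is the Shannon entropy of $f$ minus its Rényi entropy of order 2. It is also the Kullback–Leibler divergence $\mathrm{KL}(F\|Q)$, where $Q$ has density $f^2/\|f\|_2^2$. Hence $\Delta(f)\ge0$, with equality exactly when $F$ is uniform on a set.

**Theorem 4.1.** *Let $f$ be any density.*

*(a) Every stationary sequence with marginal density $f$ satisfies $\mathcal I(u)\le\Delta(f)+\mathcal D(u)$.*

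*(b) Let $(V,X)$ be any pair such that $V$ takes finitely many values, $X$ has density $f$, and $I(V;X)<\Delta(f)$. For every $\eta>0$ there is a stationary, finitely dependent sequence with marginal density $f$ and $\mathcal D(u)\le\eta$ with the following property. For some function $\tilde V_t$ of $(u_s)_{s<t}$, the law of $(\tilde V_t,u_t)$ is within $\eta$ of the law of $(V,X)$ in total variation.*

*(c) Consequently, with the supremum taken over stationary sequences with marginal density $f$,*
$$\lim_{\eta\downarrow0}\ \sup\{\mathcal I(u):\mathcal D(u)\le\eta\}=\Delta(f).$$

The proof is in Appendix C.

**Remark 4.1.** Part (a) is a short consequence of the ordering of the two entropies, which Grassberger and Procaccia (1983) already used with correlation integrals. The substance is in (b): any forecasting signal within the bound can be concealed, simultaneously at all dimensions and radii. In particular, the identification in Theorem 3.1 is exact but not stable.

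Identification is stable only when $\Delta=0$, and ranking the data brings us to that case. Compute the sample correlation integrals from the ranks divided by $T$, and set
$$B_T=\sum_{m=2}^{T-1}2^{-m}\sup_{\epsilon>0}\big|C_{m,T}(\epsilon)-C_{1,T}(\epsilon)^m\big| .$$
Let $b_T$ be its $(1-\alpha)$-quantile under a uniform random permutation, where $0<\alpha<1$.

**Corollary 4.1.** *The test that rejects when $B_T>b_T$ has level at most $\alpha$ for every $T$. Its power tends to one against every stationary ergodic sequence with a continuous marginal that is not i.i.d.*

*Proof.* Under the null hypothesis the ranks form a uniform permutation, which gives the level. By the Glivenko–Cantelli theorem for ergodic sequences and Lemma 2.2, $B_T$ converges almost surely to $\sum_m2^{-m}\sup_\epsilon|C_m-C_1^m|$, computed for $\{F(u_t)\}$. This limit is zero under the null hypothesis, so $b_T\to0$. Otherwise it is positive, by Theorem 4.1(a) with $\Delta=0$. ∎

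**Remark 4.2.** Rank BDS statistics are due to Genest et al. (2007), and Diks and Panchenko (2008) used uniform marginals for the related entropy tests. Corollary 4.1 is close to that work. What Theorem 4.1 adds is that no non-uniform marginal density gives a stable test.

## §5 Examples

**The logarithmic transformation.** The density of $\log Z^2$ is regular and asymmetric. Let $\{v_t\}$ be the sequence that Theorem 3.2 provides for it. Put $u_t=s_te^{v_t/2}$, where the $s_t$ are independent fair signs.

Then $\{u_t\}$ is a martingale difference sequence with a standard normal marginal, bounded dependence and dependent magnitudes. By Theorem 3.1(b) and Lemma 2.2, the BDS test on $\{u_t\}$ has power tending to one for some $(m,\epsilon)$. On $\{\log u_t^2\}$ it is inconsistent for every $(m,\epsilon)$. The transformation recommended for correcting the size therefore loses consistency. The same argument applies to $\{u_t^2\}$.

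**Concealed predictability.** Consider forecasting whether $u_t$ will exceed its median. By Fano's inequality, a hit rate $p\ge1/2$ requires information at least $\log2+p\log p+(1-p)\log(1-p)$, and a binary symmetric channel attains this value. Theorem 4.1 therefore gives the supremum of the hit rate as $\mathcal D\to0$.

| Marginal | Invisible and boundedly dependent implies i.i.d. | $\Delta(f)$ | Supremum of the hit rate |
|---|---|---|---|
| Uniform | yes | $0$ | 50% |
| Normal | yes | $\frac12\log(e/2)\approx0.153$ | 77% |
| $\log Z^2$ | no | $\approx0.216$ | 82% |
| Laplace | no | $1-\log2\approx0.307$ | 87% |
| Cauchy | no | $\log2$ | 100% |
| $Z^2$ | no | $\infty$ | 100% |

For a normal marginal, explaining a fraction $R^2$ of the variance requires information $-\frac12\log(1-R^2)$, and quantized Gaussian signals approach this value. The corresponding supremum of $R^2$ is $1-2/e\approx26\%$.

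## §6 Conclusions

What the BDS and RBDS tests can detect depends on the marginal law. Among regular marginals that are skewed or have kurtosis at least 3, the normal law is the only one for which the correlation integrals determine independence under bounded dependence. For every marginal density, the dependence compatible with arbitrarily small violations is measured exactly by $\Delta(f)$.

Two cases remain open. We do not know whether (3.1) can be dropped when only consecutive windows are used. We have also not classified the non-normal laws of the form (3.2), apart from the uniform law.

## Appendix A

We use two classical theorems.

- **Hardy (1933).** If $|g(x)|\le Ke^{-x^2/2}$ and $|\hat g(\xi)|\le Ke^{-\xi^2/2}$ on $\mathbb R$, then $g$ is a multiple of $e^{-x^2/2}$.
- **Cramér (1936).** If a sum of two independent variables is normal, then each is normal.

The next lemma follows Hardy's argument.

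**Lemma A.1.** *Let $g$ be entire with $|g(s)|\le K\exp\{c(|s|+\operatorname{Re}s)\}$ for some $c>0$. If $g$ is polynomially bounded on $[0,\infty)$, then $g$ is constant.*

*Proof.* Choose an integer $N\ge0$ with $|g(s)|\le K|s+i|^N$ for $s\ge0$. For small $\delta>0$, put $\tau=c\tan(\delta/2)$. On the ray $\arg s=\pi-\delta$ we have $c(|s|+\operatorname{Re}s)=\tau\operatorname{Im}s$. Hence $g(s)(s+i)^{-N}e^{i\tau s}$ is bounded on both edges of the sector $0\le\arg s\le\pi-\delta$, by a constant independent of $\delta$.

This function has at most exponential growth and the sector has opening less than $\pi$. By the Phragmén–Lindelöf principle, the same bound holds inside the sector. Letting $\delta\to0$ gives a polynomial bound on $g$ in the upper half-plane, and the lower half-plane is symmetric. So $g$ is a polynomial. It is bounded on the negative axis, hence constant. ∎

**Proposition A.1.** *Let $m\ge2$, let $X\in\mathbb R^m$ have $N(0,\frac12)$ coordinates, and let $X_1,\dots,X_{m-1}$ be independent. Put $D=X-X'$, where $X'$ is an independent copy of $X$. Suppose that*
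$$P(\|D\|<\epsilon)=P(|Z|<\epsilon)^m\quad\text{for all }\epsilon>0,\tag{A.1}$$
$$P\Big(\min_j|D_j|>r\Big)\le r^Ne^{-mr^2/2}\quad\text{for all large }r.\tag{A.2}$$
*Then $X_1,\dots,X_m$ are independent.*

*Proof.* Let $\gamma(z)=(2\pi)^{-m/2}\exp(-\frac12\sum_jz_j^2)$ and $\mathbf 1=(1,\dots,1)$.

The proof of Lemma 2.1 shows that $X$ has an $L^2$ density. So the characteristic function of $D$ is nonnegative and integrable. Multiply the coordinates of $D$ by independent fair signs. The resulting vector has a nonnegative integrable characteristic function $\phi$ and a continuous density $p$, both even in each variable. It still satisfies (A.1) and (A.2).

*Step 1: imaginary radii.* Let $U$ be uniform on $[-1,1]^m$. By (A.1), $\mathbf Ep(\epsilon U)=\mathbf E\gamma(\epsilon U)$ for all real $\epsilon$. Fourier inversion gives
$$\mathbf Ep(\epsilon U)=(2\pi)^{-m}\,\mathbf E\int e^{i\epsilon\,\xi\cdot U}\phi(\xi)\,d\xi .$$
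As a function of $\epsilon$, this is the Fourier transform of a finite positive measure on $\mathbb R$. By uniqueness, that measure equals the one obtained in the same way from $\gamma$. So their Laplace transforms agree too.

Put $M(y)=(2\pi)^{-m}\int\phi(\xi)\prod_j\cosh(\xi_jy_j)\,d\xi$. By Tonelli's theorem, equality of the Laplace transforms reads
$$\int_{[0,t]^m}M(y)\,dy=(2\pi)^{-m/2}\Big(\int_0^te^{y^2/2}dy\Big)^m\le Kt^{-m}e^{mt^2/2}.$$
The function $M$ increases in each $|y_j|$. Apply this bound at $t+1/t$ and keep only the cube $[t,t+1/t]^m$. This gives $M(t\mathbf 1)\le Ke^{mt^2/2}$ for $t\ge1$. The inversion integral therefore extends $p$ to an entire function with
$$|p(x+iy)|\le M(y)\le Ke^{m\|y\|^2/2}.\tag{A.3}$$

*Step 2: invariance along the diagonal.* Since $p$ is even in each variable, $p(z)=\gamma(z)G(z_1^2,\dots,z_m^2)$ for an entire function $G$, and $G\ge0$ on $[0,\infty)^m$. Using $(\operatorname{Im}z_j)^2=\frac12(|z_j^2|-\operatorname{Re}z_j^2)$ in (A.3), we obtain
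$$|G(w+s\mathbf 1)|\le K\exp\Big\{\frac m4(|s|+\operatorname{Re}s)\Big\},\qquad w\in[0,1]^m,\ s\in\mathbb C .$$

For a Borel set $B\subset[0,1]^m$, put $G_B(s)=\int_BG(w+s\mathbf 1)\,dw$. The substitution $x_j^2=r^2+w_j$ shows that, for $r\ge1$,
$$P\Big(\min_j|D_j|>r\Big)\ge K^{-1}r^{-m}e^{-mr^2/2}\,G_B(r^2)\ge0 .$$
By (A.2), $G_B$ is polynomially bounded on $[0,\infty)$. By Lemma A.1, it is constant. Since $B$ is arbitrary and $G$ is entire,
$$G(w+s\mathbf 1)=G(w)\qquad\text{for all }w\in\mathbb C^m,\ s\in\mathbb C.\tag{A.4}$$
In particular, $G\ge0$ on all of $\mathbb R^m$.

*Step 3: the marginal condition.* By (A.3) and Cauchy's estimate, $p$ is bounded and Lipschitz on $\mathbb R^m$. So the unit ball around $x$ has mass at least $p(x)^{m+1}/K$. The last coordinate is standard normal, and hence $p(x)\le Ke^{-cx_m^2}$ for some $c>0$.

For $z\in\mathbb C^{m-1}$ and real $x_m$, apply the three-lines theorem to $\lambda\mapsto p(\operatorname{Re}z+2\lambda\operatorname{Im}z,x_m)$ on $0\le\operatorname{Im}\lambda\le1$. At $\lambda=i/2$ it gives
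$$|p(z,x_m)|^2\le Ke^{-cx_m^2}e^{2m\|\operatorname{Im}z\|^2}.$$
Thus $\int p(z,x_m)\,dx_m$ is entire in $z$. For real $z$ it is the standard normal density on $\mathbb R^{m-1}$. By analytic continuation, $\mathbf EG(w,Z^2)=1$ for all $w\in\mathbb C^{m-1}$.

By (A.4), it follows that $\mathbf EG(w,v+Z^2)=1$ for all real $w$ and $v$. Replace $v$ by $v+Z'^2$, where $Z'$ is an independent copy of $Z$, and average. This is allowed because $G\ge0$. Since $Z^2+Z'^2$ is exponential with mean 2, we get
$$\int_v^\infty G(w,s)e^{-s/2}\,ds=2e^{-v/2}.$$
Differentiating in $v$ gives $G\equiv1$. Hence $p=\gamma$.

*Step 4: removing the signs.* The density and the characteristic function of $D$ are nonnegative, and their averages over the $2^m$ sign changes are $\gamma$ and $\hat\gamma$. They are therefore bounded by $2^m\gamma$ and $2^m\hat\gamma$. For each Euclidean unit vector $e$, Hardy's theorem gives $e\cdot D\sim N(0,1)$. Cramér's theorem then gives $e\cdot X\sim N(0,\frac12)$. So $X$ is normal with covariance $\frac12I$. ∎

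**Proof of Theorem 3.1.** Shift and rescale so that $F=N(0,\frac12)$. Then $P(|d_1|>r)\le e^{-r^2/2}$.

For (a), inclusion–exclusion gives
$$P\Big(\min_{t\in S}|d_t|\ge r\Big)=\sum_{S'\subset S}(-1)^{|S'|}C_{S'}(r)=(1-C_1(r))^{|S|}.$$
So (A.2) holds, and Proposition A.1 applies by induction on $|S|$. For (b), condition (3.1) gives (A.2), and we use induction on $m$. ∎

## Appendix B

Both counterexamples use one construction. Let $\kappa$ be a real kernel with
$$\int|\kappa(x,y)|f(y)\,dy\le Af(x),\qquad\int\kappa(x,y)\,dx=0 .$$
Let $\Pi_t$ be the integral operator with kernel $\kappa$ acting on the variable $x_t$. These operators commute. Each has norm at most $A$ on the space of functions $g$ dominated by a multiple of $f^{\otimes m}$, with norm $\|g/f^{\otimes m}\|_\infty$.

**Lemma B.1.** *Let $k\ge1$, and let $R(\lambda_0,\dots,\lambda_k)$ be a real power series divisible by $\lambda_0\lambda_k$. Let $\beta$ be its value at $(A,\dots,A)$ after all coefficients are replaced by their absolute values. Suppose $k2^k\beta\le1/3$, and put $R_t=R(\Pi_t,\dots,\Pi_{t+k})$. Then*
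$$f_m=\prod_{t=1}^{m-k}(I+R_t)\,f^{\otimes m},\qquad m\ge1,$$
*are the joint densities of a stationary $k$-dependent sequence with marginal density $f$ and bounded dependence.*

*Proof.* Put $\Lambda_m=f_m/f^{\otimes m}$ and $\Lambda_0=1$. Expand the product over sets of indices $t$. Split each set into clusters, joining two indices when their intervals $[t,t+k]$ meet. Different clusters act on disjoint variables, so each term of $\Lambda_m$ is a product of cluster weights. A cluster of $j$ indices has weight at most $\beta^j$ in absolute value and covers at most $jk+1$ consecutive sites. At most $k^{j-1}$ such clusters cover site $m$.

Suppose inductively that $|\Lambda_n/\Lambda_{n-1}-1|\le1/2$ for $1\le n<m$. If the cluster covering $m$ occupies $\ell$ sites, the other clusters sum to $\Lambda_{m-\ell}$, and $0<\Lambda_{m-\ell}\le2^{\ell-1}\Lambda_{m-1}$. Hence
$$|\Lambda_m-\Lambda_{m-1}|\le\Lambda_{m-1}\sum_{j\ge1}k^{j-1}\beta^j2^{jk}\le\tfrac12\Lambda_{m-1}.$$
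This completes the induction and gives $0<\Lambda_m\le(3/2)^m$.

Any term containing $R_t$ integrates to zero in $x_t$ and in $x_{t+k}$. So integrating $f_m$ over its first or last variable gives $f_{m-1}$, and Kolmogorov's theorem yields a stationary sequence. Finally, an interval $[t,t+k]$ that meets a block of $k$ consecutive sites has an endpoint in that block. Integrating out the block therefore leaves a product, which proves $k$-dependence. ∎

**Proof of Theorem 3.2(a).** Put $a=(f-\tilde f)/2$ and $b=(f+\tilde f)/2$, and define
$$\langle g,h\rangle_\epsilon=\iint1\{|x-y|<\epsilon\}\,g(x)h(y)\,dx\,dy .$$
The functions $f$ and $\tilde f$ have the same autocorrelation, because their Fourier transforms have the same modulus. Therefore
$$4\langle a,b\rangle_\epsilon=\langle f,f\rangle_\epsilon-\langle\tilde f,\tilde f\rangle_\epsilon=0\quad\text{for every }\epsilon.\tag{B.1}$$

We have $a\ne0$, $\int a=0$ and $\int b=1$, so $a$ and $b$ are linearly independent. Choose a bounded $\omega$ with $\int a\omega=1$ and $\int b\omega=0$. Apply Lemma B.1 with $\kappa(x,y)=a(x)\omega(y)$, $k=6$ and
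$$R=\lambda_0(1-\lambda_1)(1-\lambda_2)\lambda_3\,\{c_+\lambda_4(1-\lambda_5)+c_-(1-\lambda_4)\lambda_5\}\,\lambda_6,\qquad c_\pm=\sqrt{1\pm\theta}-1 .$$
Its hypothesis holds for small $\theta>0$.

For $S\subset\{1,\dots,m\}$, let $e_S=\prod_{t\in S}a(x_t)\prod_{t\notin S}b(x_t)$. Then $f^{\otimes m}=\sum_Se_S$ and $\Pi_te_S=1\{t\in S\}e_S$. List the gaps between successive elements of $S$. Let $n_+(S)$ and $n_-(S)$ count the occurrences of the consecutive triples $(3,1,2)$ and $(3,2,1)$ in this list. Then
$$f_m=\sum_S(1+\theta)^{n_+(S)/2}(1-\theta)^{n_-(S)/2}\,e_S .$$
The $e_S$ are linearly independent, so $f_7\ne f^{\otimes7}$ and the sequence is not i.i.d. By (B.1),
$$C_m(\epsilon)=\sum_S(1+\theta)^{n_+(S)}(1-\theta)^{n_-(S)}\,\langle a,a\rangle_\epsilon^{|S|}\,\langle b,b\rangle_\epsilon^{m-|S|}.$$

Two occurrences never share a gap. Exchanging the gaps 1 and 2 within one occurrence preserves $|S|$, $\min S$ and $\max S$, and neither creates nor destroys any other occurrence. So the sets with $n$ occurrences fall into classes of $2^n$ sets of equal size. In each class, the factors involving $\theta$ sum to $\{(1+\theta)+(1-\theta)\}^n=2^n$. We may therefore replace all these factors by 1, and
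$$C_m(\epsilon)=(\langle a,a\rangle_\epsilon+\langle b,b\rangle_\epsilon)^m=C_1(\epsilon)^m .\qquad∎$$

**Proof of Theorem 3.2(b).** *Suppose first that $f$ has a heavy end.* After a reflection, we may assume $|(\log f)'|\le c-1$ on $[x_0,\infty)$ for some $c>1$. Put
$$g(x)=c\int_{-\infty}^xe^{-c(x-y)}f(y)\,dy .$$
We check that $g\le Kf$.

- For $x\ge x_0$, we have $g(x)\le ce^{-c(x-x_0)}+cf(x)\le Kf(x)$.
- Wherever $f$ is bounded below, the claim follows from $g\le c$.
- Near the left end, $f$ is either bounded below or nondecreasing, and in the second case $g\le f$.
- To the left of the support, $g=0$.

The function $\tilde f=2g-f$ has Fourier transform $\hat f(\xi)(c+i\xi)/(c-i\xi)$. It is therefore a partner.

*Now suppose that $f$ has no heavy end.* Then $\hat f$ is entire of finite order. The theorem of Gol'dberg and Ostrovskii (1974) states that an entire characteristic function of finite order with only real zeros has the form (3.2). So if (3.2) fails, there is a $\zeta$ with $\operatorname{Re}\zeta\ne0$ and $\int e^{\zeta y}f(y)\,dy=0$. Clearly $\zeta$ is not real. Put
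$$g(x)=\int_{-\infty}^xe^{\zeta(y-x)}f(y)\,dy=-\int_x^\infty e^{\zeta(y-x)}f(y)\,dy .$$
This function is continuous and vanishes outside the support of $f$. Again $|g|\le Kf$.

- This is clear wherever $f$ is bounded below on a bounded set.
- Near a finite right end where $f$ is nonincreasing, it follows from the second formula for $g$.
- Near an infinite right end, $f(y)\le f(x)e^{-(|\zeta|+1)(y-x)}$ for $y\ge x$, so the second formula gives $|g|\le f$.
- The first formula handles the left end in the same way.

Since $g'+\zeta g=f$, we have $\hat g(\xi)=\hat f(\xi)/(\zeta-i\xi)$. Define $c\in\mathbb C$ by the partial fraction expansion
$$H(z)=\frac{(z+\zeta)(z+\bar\zeta)}{(z-\zeta)(z-\bar\zeta)}=1+\frac c{\zeta-z}+\frac{\bar c}{\bar\zeta-z}.$$
Then $\tilde f=f+2\operatorname{Re}(cg)$ has Fourier transform $H(i\xi)\hat f(\xi)$. We have $|H(i\xi)|=1$ and $H(0)=1$, and $H\not\equiv1$ because $\operatorname{Re}\zeta\ne0$. So $\tilde f$ is a partner. ∎

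**Proof of Theorem 3.3.** Let $a(x)=\operatorname{sgn}(x)1\{|x|<1\}$, so that $\hat a(\xi)=2i(1-\cos\xi)/\xi$. Apply Lemma B.1 with $\kappa(x,y)=a(x-y)$, $k=1$ and
$$R=\cos(\theta\lambda_0\lambda_1)+\sin(\theta\lambda_0\lambda_1)-1 .$$
Here $\beta=e^{|\theta|A^2}-1\le1/6$, as required.

The quantity $\vartheta_t=\theta\hat a(\xi_t)\hat a(\xi_{t+1})$ is real and odd in each argument. We have
$$\hat f_m(\xi)=\prod_{t\le m}\hat f(\xi_t)\prod_{t<m}(\cos\vartheta_t+\sin\vartheta_t),\qquad|\hat f_m(\xi)|^2=\prod_{t\le m}|\hat f(\xi_t)|^2\prod_{t<m}(1+\sin2\vartheta_t).$$
Let $s_t$ be independent fair signs. The products $s_ts_{t+1}$ are also independent fair signs, so $\mathbf E\prod_{t<m}(1+s_ts_{t+1}\sin2\vartheta_t)=1$. Thus $(s_td_t)_{t\le m}$ has characteristic function $\prod_t|\hat f(\xi_t)|^2$, and $\{|d_t|\}$ is i.i.d.

Near the origin, $\hat f_2(\xi)=\hat f(\xi_1)\hat f(\xi_2)\{1-\theta\xi_1\xi_2+O(\|\xi\|^4)\}$. This gives the dependence and the covariance. ∎

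## Appendix C

**Proof of Theorem 4.1(a).** We may assume that $\Delta$ and $\mathcal D$ are finite. Lemma 2.1 shows that $f_m$ exists and $\|f_m\|_2^2\le e^{m\mathcal D}\|f\|_2^{2m}$. By Jensen's inequality,
$$\mathbf E\log\frac{f_m(Y_1^m)}{f^{\otimes m}(Y_1^m)}=\mathbf E\log\frac{f_m(Y_1^m)}{\|f\|_2^{2m}}+m\Delta\le m(\mathcal D+\Delta).$$
By the chain rule, the left side equals $\sum_{j=1}^{m-1}I(u_1;u_0,\dots,u_{1-j})$. These terms increase to $\mathcal I(u)$. Divide by $m$ and let $m\to\infty$. ∎

**Proof of Theorem 4.1(b).** We encode a future signal in the fine position of an earlier observation, but only while the recent sample is typical for $F$. Pairs that are close at a small radius are concentrated on atypical stretches, where the encoding is switched off.

Let $0<\eta<1$. It suffices to obtain the stated bounds with a fixed multiple of $\eta$. Let $\pi$ be the law of $V$, with $\pi_*=\min_v\pi_v>0$. Replace $V$, with probability $\eta$, by an independent draw from $\pi$. This changes the joint law by at most $\eta$ and does not increase $I(V;X)$. So we may assume $P(V=v\mid X)\ge\eta\pi_v$.

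*Step 1: a test function.* Let $\Gamma_\epsilon$ be $F\otimes F$ conditioned on $|x-x'|<\epsilon$. Its marginal $Q_\epsilon$ has density $f(x)\{F(x+\epsilon)-F(x-\epsilon)\}/C_1(\epsilon)$. We claim that there are a simple function $\psi$ with $\mathbf E\psi(X)>I(V;X)$ and an $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,
$$\int e^\psi dQ\le1,\quad\int e^\psi dQ_\epsilon\le1,\quad2\epsilon\|f\|_2^2\le e^\eta C_1(\epsilon)\qquad\text{if }f\in L^2,\tag{C.1}$$
$$\int e^\psi dQ_\epsilon\le\pi_*\qquad\text{if }f\notin L^2.\tag{C.2}$$

If $f\in L^2$, the variational formula for $\mathrm{KL}(F\|Q)=\Delta>I(V;X)$ gives a simple $\psi$ with $\mathbf E\psi(X)>I(V;X)$ and $\int e^\psi dQ<1$. Local averages of $f$ converge to $f$ in $L^2$, so $Q_\epsilon\to Q$ in total variation. Together with Lemma 2.1, this gives (C.1).

If $f\notin L^2$, choose $M$ so that $B=\{f\le M\}$ has $F(B)>0$. Then $Q_\epsilon(B)\le2\epsilon M/C_1(\epsilon)\to0$ by Lemma 2.1. Take $\psi=\lambda1_B+\log(\pi_*/2)$ with $\lambda$ large.

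*Step 2: the sequence.* Partition $\mathbb R$ into countably many cells $A_j$ of diameter at most $\delta$, on each of which $\psi$ has a constant value $\psi(j)$. Ignore $F$-null cells. Let $J$ be the index of the cell containing $X$, and put
$$r(v,j)=P(V=v\mid J=j)/\pi_v\in[\eta,1/\pi_*].$$
Choose $\delta<\epsilon_0/4$ so small that both of the following hold.

- The law $\pi_v\,r(v,J(x))\,F(dx)$ is within $\eta$ of the law of $(V,X)$. This is possible because cell averages converge in $L^1(F)$.
- For all $\epsilon\ge\epsilon_0$, we have $|\log C_1(\epsilon\pm2\delta)-\log C_1(\epsilon)|\le\eta$.

Split each cell into pieces $A_{j,v}$ with $F(A_{j,v})=\pi_vF(A_j)$. If $f\in L^2$, require also $Q(A_{j,v})=\pi_vQ(A_j)$. Both measures are nonatomic, so Lyapunov's convexity theorem permits this.

Let $(V_t,X_t,J_t)$ be i.i.d. copies of $(V,X,J)$, and put $\zeta_t=\log r(V_t,J_t)-\psi(J_t)$. These variables are bounded, say by $K_0$. Also $\mathbf E\zeta_t=I(V;J)-\mathbf E\psi(X)<0$ and $\mathbf E\psi(J_t)>0$.

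Take a large integer $\ell$ and put $L=\ell^2$. Call a block of $\ell$ consecutive times *good* if, over that block,
$$\sum\zeta_s\le0\quad\text{and}\quad\sum\psi(J_s)\ge\sqrt\ell .$$
Call $t$ *active* if every block of $\ell$ consecutive times within $[t-L,t-1]$ is good. By Hoeffding's inequality and a union bound, $P(t\text{ is active})\ge1-\eta$ for large $\ell$.

Put $\tilde V_t=V_t$ if $t$ is active. Otherwise let $\tilde V_t$ be a fresh draw from $\pi$. Given all these variables, draw the $u_t$ independently, with $u_t$ distributed as $F$ conditioned on $A_{J_t,\tilde V_{t+L}}$.

The sequence is stationary and $L$-dependent, and $\tilde V_t$ is a function of $u_{t-L}$. Conditionally on $(V_s,J_s,\tilde V_s)_{s<t}$, the variable $\tilde V_t$ has law $\pi$. Hence $u_t$ has law $F$, and $(V_t,u_t)$ has law $\pi_v\,r(v,J(x))\,F(dx)$. Since $P(\tilde V_t\ne V_t)\le\eta$, the total variation claim follows.

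It remains to bound $\mathcal D$. Since $|u_t-X_t|\le\delta$,
$$C_1(\epsilon-2\delta)^m\le C_m(\epsilon)\le C_1(\epsilon+2\delta)^m .$$
This settles all $\epsilon\ge\epsilon_0$.

*Step 3: the likelihood ratio.* Let $\Lambda=f_m/f^{\otimes m}$. It is the likelihood ratio of the labels $(J_t,\tilde V_{t+L})_{1\le t\le m}$ against independent labels. The $\tilde V_t$ with $t>m$ are i.i.d. and independent of the other labels. So $\Lambda=1$ when $m\le L$, and we assume $m>L$.

Given any $(u_1,\dots,u_m)$ and its labels, generate auxiliary variables $V_1,\dots,V_m$ in order. If $t>L$ and $t$ is active, as computed from the earlier pairs $(V_s,J_s)$, set $V_t=\tilde V_t$. Otherwise draw $V_t$ with probabilities $\pi_vr(v,J_t)$. Let $\mathcal A$ be the resulting set of active times in $(L,m]$. Then
$$\Lambda=\mathbf E^*\prod_{t\in\mathcal A}r(\tilde V_t,J_t),\tag{C.3}$$
where $\mathbf E^*$ averages over the auxiliary draws.

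To verify (C.3), consider the true conditional probability of $(J_t,\tilde V_t,V_t)=(j,\tilde v,v)$ given the earlier triples. It equals $F(A_j)\pi_{\tilde v}\cdot1\{v=\tilde v\}\cdot r(\tilde v,j)$ at an active time, and $F(A_j)\pi_{\tilde v}\cdot\pi_vr(v,j)$ at an inactive time. For $t\le L$, the variable $\tilde V_t$ is not among the labels, and the factor is $F(A_j)\cdot\pi_vr(v,j)$. Multiplying these factors and summing over the $v$'s gives (C.3).

We also have the deterministic bound
$$\sum_{t\in\mathcal A}\zeta_t\le\frac{K_0m}{\ell-1}\le\eta m\qquad\text{for large }\ell.\tag{C.4}$$
Indeed, a run of consecutive active times consists of good blocks and at most $\ell$ further times, so it contributes at most $K_0\ell$. A block that is not good makes $L-\ell+1$ consecutive times inactive. Hence $(L,m]$ contains at most $1+(m-L)/(L-\ell)\le m/(L-\ell)$ runs, which proves (C.4).

By Jensen's inequality, (C.3) and (C.4),
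$$\Lambda^2\le e^{\eta m}\,\mathbf E^*\prod_{t\in\mathcal A}r(\tilde V_t,J_t)e^{\psi(J_t)}.\tag{C.5}$$

*Step 4: radii $\epsilon\le\epsilon_0$.* Write $\mathbf E_\mu$ for expectation when $u_1,\dots,u_m$ are i.i.d. with law $\mu$, including the auxiliary draws. By the definition of $\Gamma_\epsilon$,
$$\frac{C_m(\epsilon)}{C_1(\epsilon)^m}=\int\Lambda(x)\Lambda(x')\,\Gamma_\epsilon^{\otimes m}(dx,dx').\tag{C.6}$$

Suppose $f\in L^2$. Under $Q$, all labels are independent and each $\tilde V_t$ has law $\pi$. Since $\sum_v\pi_vr(v,j)=1$, each factor in (C.5) has mean $\int e^\psi dQ\le1$. Whether it is included is decided by variables with earlier indices. So the partial products form a supermartingale, and $\mathbf E_Q\Lambda^2\le e^{\eta m}$. By Lemma 2.1 and (C.1),
$$C_m(\epsilon)\le(2\epsilon)^m\|f_m\|_2^2=(2\epsilon\|f\|_2^2)^m\,\mathbf E_Q\Lambda^2\le e^{2\eta m}C_1(\epsilon)^m .$$

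Suppose $f\notin L^2$. Bound each factor in (C.5) by $e^{\psi(J_t)}/\pi_*$. Under $Q_\epsilon$, this has mean at most 1 by (C.2), and it is independent of $(V_s,J_s)_{s<t}$. The same supermartingale argument gives $\mathbf E_{Q_\epsilon}\Lambda^2\le e^{\eta m}$. The Cauchy–Schwarz inequality in (C.6) yields $C_m(\epsilon)\le e^{\eta m}C_1(\epsilon)^m$.

For the lower bound, note that $\int e^\psi dQ_\epsilon\le1$ in both cases. By Markov's inequality, under $Q_\epsilon$ a given time is active with probability at most $e^{-\sqrt\ell}$. Applying Jensen's inequality in (C.6) and (C.3), and using $r\ge\eta$, we get
$$\log\frac{C_m(\epsilon)}{C_1(\epsilon)^m}\ge2\,\mathbf E_{Q_\epsilon}\log\Lambda\ge-2m\,e^{-\sqrt\ell}\log(1/\eta)\ge-\eta m$$
for large $\ell$. None of the conditions on $\ell$ depends on $m$ or $\epsilon$. Hence $\mathcal D(u)\le2\eta$. ∎

**Proof of Theorem 4.1(c).** Part (a) gives the upper bound and settles the case $\Delta=0$. Now let $0<I_0<\Delta$, and choose $q$ with $\log q>I_0$. Let $V$ record which of $q$ equiprobable intervals contains $X$, and replace it by independent uniform noise with a probability chosen so that $I(V;X)=I_0$. Apply (b) with $\eta\to0$. Since $\mathcal I(u)\ge I(\tilde V_t;u_t)$ and mutual information is lower semicontinuous, the limit in (c) is at least $I_0$. Finally let $I_0\uparrow\Delta$. ∎
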